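# Simplifying the Error Analysis of Aggregation Queries on Unstructured Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

InQuest, a system due to Russo, Hashimoto, Kang, Sun, and Zaharia, estimates averages over a stream by running an expensive oracle on an adaptive stratified sample. Its main theorem bounds the mean squared error (MSE) on stationary sub-Gaussian streams by four terms in the defensive budget $N_1$ and the dynamic budget $N_2$. The existing argument applies concentration inequalities to the learned quantities and treats strata with rare matches separately.

In this work we prove the theorem using a variance calculation, Jensen's inequality, and a standard identity for ratios. With $K$ strata, overall predicate positive rate $p$, and second moments at most $M$, the MSE is at most $8KM/(pN_1)$. This is the first of the four terms alone, with an explicit constant. It holds for every sampling history, with or without replacement, and needs neither stationarity nor sub-Gaussian tails.

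## 1 Introduction

Queries over video and text often depend on a model that is too expensive to run on every record. InQuest [1] answers such queries on streams by sampling. In each segment it spreads $N_1$ samples evenly over $K$ strata and assigns $N_2$ more according to what it has learned. Its main guarantee [1, Theorem 2] is that, with high probability over the samples, the estimate for segment $t$ satisfies

$$
\mathbb E[(\hat\mu_t-\mu_t)^2]\le O\Big(\frac1{N_1}+\frac{N_1}{N_2^2}+\frac1{N_2\sqrt{N_1}}+\frac1{N_2\sqrt{N_1t}}\Big). \tag{1}
$$

When $N_1=N_2$ this is $O(1/N)$, where $N=N_1+N_2$.

The obstacle is that the estimator divides by random quantities. A stratum may return few matching samples or none, and its budget depends on all earlier samples. The argument outlined in [1], which extends the analysis of ABae [3, 4], therefore proves high-probability lower bounds on the number of matches. Strata where matches are too rare need a second argument.

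We avoid lower bounds on the number of matches altogether. If $\hat p$ is the estimated positive rate, then

$$
p(\hat\mu-\mu)=(\hat p\hat\mu-p\mu)+(p-\hat p)\hat\mu .
$$

Both differences on the right are errors of ordinary stratified averages. This identity is the usual route to error bounds for self-normalized importance sampling with a bounded statistic [5, 6], where the factor $\hat\mu$ is harmless. Our statistic is unbounded. However, the match counts determine $\hat p$, and conditioning on them does not change the distribution of a matching record. So $\hat\mu$ costs only a second moment.

In summary, we contribute the following:

1. We give a three-step proof of a stronger form of (1) (Theorem 2, proved in Section 4.5.1).
2. We apply the same identity to the secondary result of [1], on allocation convergence, whose statement needs an adjustment (Theorem 1). The main proof does not use this result.
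3. We show by examples that the error bound has the right order.

## 2 Overview and Query Semantics

A stream is cut into segments $\mathcal D_1,\mathcal D_2,\dots$. Calling the oracle on a record $x$ reveals a predicate $O(x)\in\{0,1\}$ and a statistic $f(x)\in\mathbb R$. The record *matches* if $O(x)=1$. A query without a predicate has $O\equiv1$.

The target $\mu_t$ is the mean of $f$ over the matching records of segment $t$. Proxy scores divide this segment into strata $\mathcal D_{t1},\dots,\mathcal D_{tK}$, and we ignore empty strata. In the notation of Table 1,

$$
p_t=\sum_k\pi_{tk}p_{tk},\qquad \mu_t=\frac1{p_t}\sum_k\pi_{tk}p_{tk}\mu_{tk}.
$$

**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $\pi_{tk}$ | Fraction of segment $t$ that lies in stratum $k$ |
| $p_{tk}$ | Predicate positive rate of the stratum |
| $\mu_{tk},\ \sigma_{tk}^2$ | Mean and variance of $f$ on its matching records (zero if $p_{tk}=0$) |
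| $n_{tk}$ | Sampling budget of the stratum |
| $X_{tk},\ X_{tk}^+$ | Its samples and its matching samples |
| $m=\lfloor N_1/K\rfloor$ | Defensive budget per stratum |

## 3 InQuest Description and Query Processing

**Sampling.** The first segment is a pilot, from which InQuest takes $N$ uniform samples. Before each later segment it uses the past to choose the strata and to divide $N_2$ among them. Each stratum also receives $N_1/K$ defensive samples. However the budgets are rounded,

$$
n_{tk}\ge m\qquad(t\ge2). \tag{2}
$$

This is the only property of the allocation rule that our upper bounds use.

**Estimation.** Let $\hat p_{tk}=|X_{tk}^+|/|X_{tk}|$, and let $\hat\mu_{tk}$ be the average of $f$ over $X_{tk}^+$. The estimate for the segment is

$$
\hat\mu_t=\frac1{\hat p_t}\sum_k\pi_{tk}\hat p_{tk}\hat\mu_{tk},\qquad\text{where}\quad \hat p_t=\sum_k\pi_{tk}\hat p_{tk}. \tag{3}
$$

An average over no matching samples is set to $0$. In particular, $\hat\mu_t=0$ when $\hat p_t=0$.

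## 4 Theoretical Analysis

We first state the assumptions and the two convergence results, numbered as in [1]. The proofs follow in Section 4.5. A reader interested only in the main theorem can skip Sections 4.2, 4.3, and 4.5.2.

### 4.1 Notation and Preliminaries

**Sampling models.** Let $\mathcal H_t$ be the history before segment $t$, which fixes its strata and budgets. Given $\mathcal H_t$, the strata are sampled independently of one another in either of two ways.

- *Independent draws.* The samples are i.i.d. from the distribution of the stratum, as in [4].
- *Reservoir sampling.* The stream is fixed, and the sample is a uniformly random subset of size $n_{tk}$, as in the pseudocode of [1]. A stratum smaller than its budget is read in full.

In both models, the sample average of a function with variance $v$ is unbiased and has variance at most $v/n_{tk}$. Indeed, drawing $n$ of $D>1$ records without replacement multiplies the i.i.d. variance by $(D-n)/(D-1)\le1$ [9, Chapter 2].

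**Assumptions.** We take $N_1\ge K$, so that $m\ge N_1/(2K)$. We assume that

$$
p_t>0\qquad\text{and}\qquad \mu_{tk}^2+\sigma_{tk}^2\le M\quad\text{for all }k. \tag{4}
$$

Both conditions follow from [1, Section 4.1], where some stratum has a nonzero positive rate and the means and variances are bounded by constants. On a stationary stream, $p_t$ and $M$ do not depend on $t$. Individual rates $p_{tk}$ may be arbitrarily small or zero.

### 4.2 Optimal Allocation with Perfect Information

For Sections 4.2 and 4.3 only, we assume independent draws and stationarity: the strata, their fractions, and their distributions are the same in every segment. We drop $t$ from these parameters. Whenever $p_k>0$, we also assume that $\sigma_k>0$ and that the fourth central moment of a matching value is at most $\kappa\sigma_k^2$. A finite $\kappa$ exists for the sub-Gaussian distributions of [1].

Put

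$$
s_k=\pi_k\sqrt{p_k}\,\sigma_k,\qquad s=\sum_ks_k,\qquad q_k=s_k/s .
$$

With known positive rates and exactly $p_kn_k$ matches per stratum, the MSE is $p^{-2}\sum_ks_k^2/n_k$. By Cauchy–Schwarz, its minimum subject to $\sum_kn_k=N$ occurs at the Neyman allocation $n_k=Nq_k$. Expressed as a fraction of the dynamic budget, this is the target of [1, Proposition 1]:

$$
a_k^*=\frac{Nq_k-N_1/K}{N_2}. \tag{5}
$$

### 4.3 The Estimated Allocation Converges to the Optimal Allocation

Theorem 1 of [1] asserts that an allocation $\hat a_{tk}$ converges to $a_k^*$. This cannot hold in general for the allocation returned by the pseudocode, which is nonnegative, because $a_k^*<0$ when $q_k<N_1/(KN)$. We therefore prove it for the plug-in estimate of (5). We interpret the unweighted history assumed in [1] as pooling all earlier samples.

Let $\hat s_{tk}$ be $s_k$ with $p_k$ and $\sigma_k^2$ replaced by the match frequency and the unbiased sample variance over segments $1,\dots,t-1$. Undefined estimates are set to $0$. Let $\hat q_{tk}=\hat s_{tk}/\sum_j\hat s_{tj}$, or $1/K$ if the sum vanishes. Define $\hat a_{tk}$ by substituting $\hat q_{tk}$ in (5).

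**Theorem 1.** *Under the assumptions of Section 4.2, for all $t\ge2$,*

$$
\mathbb E[(\hat q_{tk}-q_k)^2]\le\frac{368\,K\kappa}{s^2\,m\,(t-1)} .
$$

*Hence $\mathbb E[(\hat a_{tk}-a_k^*)^2]=O\big(\frac1{N_1(t-1)}\big)$ whenever $N_1=O(N_2)$.*

### 4.4 InQuest Error Convergence

**Theorem 2 (main theorem).** *Under the assumptions of Section 4.1, for all $t\ge2$ and every history,*

$$
\mathbb E[(\hat\mu_t-\mu_t)^2\mid\mathcal H_t]\ \le\ \frac{4M}{p_t}\max_k\frac{\pi_{tk}}{n_{tk}}\ \le\ \frac{8KM}{p_tN_1}. \tag{6}
$$

*In particular, (1) holds. If $N_1=N_2$, the MSE is at most $16KM/(p_tN)$.*

The bound implies (1) because the other three terms there are nonnegative. No exceptional histories need to be removed. If one also conditions on an event of probability at least $1-\delta$ in segment $t$, the bound grows by at most the factor $1/(1-\delta)$.

The constant depends on the positive rates only through $p_t$. This is the uniformity required in [4], which assumes a lower bound on the overall rate. The rate $O(1/N)$ holds whenever $N_1$ is a fixed fraction of $N$, including the 10% used in the experiments of [1].

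### 4.5 Understanding the Bounds

#### 4.5.1 Proof: Error Convergence

Condition on $\mathcal H_t$, drop the index $t$, and put $c=\max_k\pi_k/n_k$.

**Step 1: two stratified averages.** For a function $g$ on records, let $A(g)=\sum_k\pi_k\bar g_k$, where $\bar g_k$ is the average of $g$ over all samples from stratum $k$. The strata are sampled independently, so

$$
\operatorname{Var}A(g)\le\sum_k\frac{\pi_k^2}{n_k}\,\mathbb E[g^2\mid\text{stratum }k]\le c\sum_k\pi_k\,\mathbb E[g^2\mid\text{stratum }k].
$$

By (3), $\hat p=A(O)$ and $\hat p\hat\mu=A(Of)$, even when nothing matches. Their means are $p$ and $p\mu$. Taking $g=O$ and $g=Of$ gives

$$
\mathbb E[(\hat p-p)^2]\le cp,\qquad \mathbb E[(\hat p\hat\mu-p\mu)^2]\le cpM. \tag{7}
$$

**Step 2: condition on the match counts.** Let $B=(|X_1^+|,\dots,|X_K^+|)$. Given $B$, each matching sample is distributed as a random matching record of its stratum. (For a reservoir, $X_k^+$ is a uniform subset of those records, which we list in random order.) Its value therefore has second moment at most $M$.

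The estimate $\hat\mu$ is either $0$ or a convex combination of these values, with weights determined by $B$. Jensen's inequality gives $\mathbb E[\hat\mu^2\mid B]\le M$. Since $B$ also determines $\hat p$,

$$
\mathbb E[(p-\hat p)^2\hat\mu^2]\le M\,\mathbb E[(p-\hat p)^2]\le cpM. \tag{8}
$$

**Step 3: add.** We have

$$
p(\hat\mu-\mu)=(\hat p\hat\mu-p\mu)+(p-\hat p)\hat\mu. \tag{9}
$$

Using $(x+y)^2\le2x^2+2y^2$ with (7) and (8), we get $p^2\,\mathbb E[(\hat\mu-\mu)^2]\le4cpM$. Finally, (2) gives $c\le1/m\le2K/N_1$. ∎

#### 4.5.2 Proof: Allocation Convergence

Drop the index $t$ and write $\hat s=\sum_j\hat s_j$. The analogue of (9) is

$$
s(\hat q_k-q_k)=(\hat s_k-s_k)+(s-\hat s)\hat q_k .
$$

Each difference $\hat s_j-s_j$ appears on the right with a coefficient in $[-1,1]$. Hence

$$
s^2(\hat q_k-q_k)^2\le K\sum_j(\hat s_j-s_j)^2. \tag{10}
$$

A stratum with zero positive rate contributes nothing. Fix any other stratum $j$, and write $\pi,p,\sigma$ for its parameters.

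**Bounds for all sample sizes at once.** Generate in advance an i.i.d. sequence of predicate labels and an independent i.i.d. sequence of matching values. Each draw reads the next label, and each match reads the next value. Let $P_n$ be the mean of the first $n$ labels and $V_b$ the sample variance of the first $b$ values, with $P_0=V_0=V_1=0$.

We use a textbook fact [10, Chapter 5]. Square-integrable U-statistics $(U_n)_{n\ge r}$ of degree $r$ in i.i.d. variables form a reverse martingale. Doob's inequality therefore gives

$$
\mathbb E\sup_{n\ge\ell}(U_n-\mathbb EU_n)^2\le4\operatorname{Var}U_\ell\qquad(\ell\ge r).
$$

This applies to $P_n$ with $r=1$ and $\operatorname{Var}P_\ell\le p/\ell$. It applies to $V_b$ with $r=2$ and

$$
\operatorname{Var}V_\ell=\frac1\ell\Big(\nu-\frac{\ell-3}{\ell-1}\sigma^4\Big)\le\frac{2\kappa\sigma^2}{\ell},
$$

where $\nu$ is the fourth central moment. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, we obtain

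$$
\mathbb E\sup_{n\ge\ell}(\sqrt{P_n}-\sqrt p)^2\le\frac8{\ell+1},\qquad
\mathbb E\sup_{b\ge\ell}(\sqrt{V_b}-\sigma)^2\le\frac{12\kappa}{\ell+1}. \tag{11}
$$

These bounds extend to all $\ell\ge0$, because the left sides never exceed $1$ and $\sigma^2+4\kappa\le5\kappa$, respectively. The case $\ell=2$ also gives $\mathbb E\sup_bV_b\le2\sigma^2+8\kappa\le10\kappa$.

**The adaptive sample size.** Let $L$ be $m(t-2)$ plus the number of pilot samples in the stratum. The pilot count is $\operatorname{Bin}(N,\pi)$ and is independent of both sequences. Condition on $L$.

By (2), the algorithm has read $n\ge L$ labels. It has thus read $b\ge R$ values, where $R\sim\operatorname{Bin}(L,p)$ counts the matches among the first $L$ labels. Write

$$
(\hat s_j-s_j)/\pi=\sqrt{V_b}\,(\sqrt{P_n}-\sqrt p)+\sqrt p\,(\sqrt{V_b}-\sigma).
$$

Bound $\sqrt{V_b}$ in the first term by its supremum over all $b$. Bound the two absolute differences by their suprema over $n\ge L$ and $b\ge R$. Since labels and values are independent, (11) yields

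$$
\frac{\mathbb E[(\hat s_j-s_j)^2\mid L]}{\pi^2}\le\frac{160\kappa}{L+1}+24\kappa p\,\mathbb E\Big[\frac1{R+1}\,\Big|\,L\Big]\le\frac{184\kappa}{L+1}.
$$

The last step uses

$$
\mathbb E\Big[\frac1{R+1}\,\Big|\,L\Big]=\int_0^1(1-p+pu)^L\,du\le\frac1{p(L+1)}.
$$

For $t=2$, the same formula gives $\mathbb E[1/(L+1)]\le1/(\pi N)$. For $t\ge3$, we have $L\ge m(t-1)/2$. In both cases,

$$
\mathbb E[(\hat s_j-s_j)^2]\le\frac{368\,\kappa\,\pi_j}{m(t-1)}.
$$

Summing over $j$ in (10) proves the first claim. The second follows from $\hat a_k-a_k^*=(N/N_2)(\hat q_k-q_k)$. ∎

#### 4.5.3 Variants

**The pilot segment.** The pilot is a sample from a single stratum, so Section 4.5.1 bounds its MSE by $4M/(p_1N)$. If the pilot is instead stratified after sampling, condition on its stratum sample sizes. The same proof gives $8M/(p_1N)$ whenever each size is at least $N\pi_{1k}/2$. By Chebyshev's inequality, this fails with probability at most $\sum_k4/(N\pi_{1k})$.

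**Known weights.** Proposition 1 of [1] considers the idealized estimator $\sum_kw_k\hat\mu_k$ with the true weights $w_k=\pi_kp_k/p$. Applied to one stratum with $p_k>0$, Section 4.5.1 gives $\mathbb E[(\hat\mu_k-\mu_k)^2]\le4M/(p_km)$. By Jensen's inequality, this estimator has MSE at most $4M/(pm)$, so it also satisfies (1).

## 5 Evaluation

We compare the main proof with the earlier argument and then test its bound on two examples with independent draws.

### 5.1 Comparison with the Earlier Argument

Our comparison rests on the proof sketch in [1] and on the full batch proof [4] that it extends. We have not seen the technical report [2].

The batch proof prepares for its theorem with nine lemmas. They control the estimated positive rates, weights, standard deviations, and allocations, along with the match counts and the probability of no match. The stream setting adds a recursive dependence between allocations and estimates. Table 2 shows what replaces these steps.

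**Table 2: Steps in the proof of the error bound.**

| Issue | Earlier argument [1, 4] | Section 4.5.1 |
|---|---|---|
| Learned allocation | Concentration of estimated rates and variances | $n_k\ge m$ |
| Random denominators | Tail bounds on weights and match counts | Identity (9) |
| Rare or absent matches | Threshold on $p_k$ and separate cases | No special case |
| Unbounded values | Sub-Gaussian assumption | Conditional Jensen inequality |

### 5.2 Tightness

**Dependence on $M$ and $p$.** Take one stratum with mean $0$ and variance $M$, and draw $n\ge1/p$ samples. With $B\sim\operatorname{Bin}(n,p)$, Cauchy–Schwarz gives

$$
\mathbb E[\hat\mu^2]=M\,\mathbb E[B^{-1};\,B>0]\ge\frac{M\Pr(B>0)^2}{np}\ge(1-e^{-1})^2\frac M{np}.
$$

Here the first inequality in (6) is tight to within a factor of 11.

**Dependence on $N_1$.** Take two equal strata. In the first, every record matches and $f=\pm1$. In the second, records match with probability $1/2$ and $f=1\pm\varepsilon$, where $0<\varepsilon\le1$. All signs are fair. Then $p=3/4$, $\mu=1/3$, and we may take $M=2$. Since $\mathbb E[\hat\mu\mid B]=\hat p_2/(1+\hat p_2)$,

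$$
\mathbb E[(\hat\mu-\mu)^2]\ge\mathbb E\Big[\Big(\frac{2\hat p_2-1}{3(1+\hat p_2)}\Big)^2\Big]\ge\frac1{36\,n_2}.
$$

Fix the budgets and $t$, and consider the histories in which every earlier segment saw both signs in the first stratum. On these histories, InQuest's estimated Neyman share for the second stratum tends to zero uniformly as $\varepsilon\to0$. For small $\varepsilon$ we get $n_2\le N_1/2+2$, so the MSE is $\Omega(1/N_1)$. Thus increasing $N_2$ cannot improve the order of a bound whose constant depends only on $K$, $M$, and $p$.

## 6 Related Work

We discuss sampling with expensive predicates, then ratio estimators, and finally the sampling techniques behind our proofs.

**Sampling with expensive predicates.** The algorithm and the two rates studied here are due to Russo et al. [1, 2], who build on ABae [3, 4]. Those analyses track the learned allocation, which helps explain the practical benefit of adapting. In contrast, our main proof shows that the defensive samples already guarantee the stated error rate.

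**Ratio estimators.** Identity (9) is standard in particle filtering and importance sampling [5, 6]. The closest result is Theorem 2.1 of Agapiou et al. [5]. With the predicate as the weight, it gives our bound $4/(pn)$ for one stratum, independent draws, and $|f|\le1$. Their Theorem 2.3 allows unbounded statistics but requires moments above the second. Doukhan and Lang [7] give general moment bounds for ratios. Aeckerle-Willems et al. [8] condition on a learned defensive proposal, as we do, and bound the mean absolute error of the self-normalized estimator using a fourth moment. Our addition is to combine (9) with Step 2, which retains the short argument of the bounded case under a second-moment assumption.

**Survey, defensive, and adaptive sampling.** Neyman allocation and conditioning on the number of samples in a subpopulation are classical [9]. The idea that a defensive component controls variance whatever the rest of the design does is due to Hesterberg [11] and to Owen and Zhou [12]. Adaptive stratified sampling has been analyzed by Étoré and Jourdain [13] and by Carpentier and Munos [14]. Like the latter, Section 4.5.2 handles adaptivity by bounding all sample sizes at once.

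## 7 Conclusion

We proved InQuest's main error bound from the variance of a stratified average, a conditional application of Jensen's inequality, and an identity for ratios. The proof removes three of the four terms and the high-probability qualification. It requires only second moments and applies directly to the reservoir sampling that the system performs.

## References

[1] M. Russo, T. Hashimoto, D. Kang, Y. Sun, and M. Zaharia. Accelerating Aggregation Queries on Unstructured Streams of Data. *PVLDB* 16(11), 2897–2910, 2023. arXiv:2308.09157.

[2] M. Russo, T. Hashimoto, D. Kang, Y. Sun, and M. Zaharia. InQuest Technical Report. 2022. github.com/stanford-futuredata/InQuest.

[3] D. Kang, J. Guibas, P. Bailis, T. Hashimoto, Y. Sun, and M. Zaharia. Accelerating Approximate Aggregation Queries with Expensive Predicates. *PVLDB* 14(11), 2341–2354, 2021.

[4] D. Kang, J. Guibas, P. Bailis, T. Hashimoto, Y. Sun, and M. Zaharia. Proof: Accelerating Approximate Aggregation Queries with Expensive Predicates. arXiv:2107.12525, 2021.

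[5] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance Sampling: Intrinsic Dimension and Computational Cost. *Statistical Science* 32(3), 2017. arXiv:1511.06196.

[6] D. Crisan and A. Doucet. A Survey of Convergence Results on Particle Filtering Methods for Practitioners. *IEEE Transactions on Signal Processing* 50(3), 2002.

[7] P. Doukhan and G. Lang. Evaluation for Moments of a Ratio with Application to Regression Estimation. *Bernoulli* 15(4), 2009. arXiv:0805.0228.

[8] C. Aeckerle-Willems, I. Klebanov, and S. Weissmann. Error Bounds for Importance Sampling with Estimated Proposal Distributions. arXiv:2605.19989, 2026.

[9] W. G. Cochran. *Sampling Techniques*, 3rd edition. Wiley, 1977.

[10] R. J. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

[11] T. Hesterberg. Weighted Average Importance Sampling and Defensive Mixture Distributions. *Technometrics* 37(2), 1995.

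[12] A. Owen and Y. Zhou. Safe and Effective Importance Sampling. *Journal of the American Statistical Association* 95(449), 135–143, 2000.

[13] P. Étoré and B. Jourdain. Adaptive Optimal Allocation in Stratified Sampling Methods. arXiv:0711.4514, 2007.

[14] A. Carpentier and R. Munos. Minimax Number of Strata for Online Stratified Sampling given Noisy Samples. arXiv:1205.4095, 2012.
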